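\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tm}{t_{mix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Trim}{Trim}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Estimation of the Transition Tensor of a Markov Decision Process with Known and Unknown Behavior Policy}
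\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov decision process (MDP) with $d_S$ state features and $d_A$ action features is described by a transition tensor, whose Tucker factors serve as state and action representations. This paper determines how accurately that tensor can be estimated in spectral norm from one trajectory of length $n$. When the behavior policy is known, we obtain a squared error of order $(d_S+d_A)/n$, with no mixing time and no logarithm, and a matching lower bound. For well-conditioned features of dimension $d$, this improves the bound of Ni, Duan, Dahleh, Wang and Zhang by a factor $d\,\tm$ and reduces the required trajectory length from $d^4\tm$ to $(d+\tm)\log d$. When the policy is unknown, there is a phase transition. Up to logarithmic factors, the optimal squared error for Tucker rank $(r,l,m)$ is $\min\{r,l\}$ times larger as long as $n$ is below $d_Sd_A$. Above that length the known-policy rate is attainable again.
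\end{abstract}

\section{Introduction}

Reinforcement learning in large spaces depends on compact descriptions of states and actions. \citet{ni2023} proposed to read such descriptions off the Tucker decomposition of a transition tensor $\bP$, estimated from one trajectory of a known behavior policy. Their guarantees for embedding, clustering and policy evaluation rest on a main theorem that bounds the spectral norm error $\|\hat\bP-\bP\|_\sigma$.

That theorem leaves two questions open. The first is the optimal rate. For well-conditioned features of dimension $d$, it gives a squared error of about $d^2\tm/n$, and only once $n$ exceeds $d^4\tm$, which is more than the number of entries of $\bP$. The second is the role of the behavior policy. \citet{ni2023} observe that their empirical tensor loses its low rank without importance weights. This rules out one estimator, but does not say whether another could do without the policy.

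\subsection{Our Approach}

We center the importance-weighted tensor at a random low-rank tensor, so that the error becomes a martingale. Trimming this martingale in each test direction removes the need for a long trajectory. When the policy is unknown, we either avoid weights or construct substitutes for them along the trajectory. The \textbf{contributions} are as follows.
\begin{itemize}
\item Under the hypotheses of \citet{ni2023}, and for their estimator, we divide the squared error bound by at least $\tm(1+d_S/\kappa)\log^2(n/\tm)$, where $\kappa$ bounds the importance weights (Theorem~\ref{thm:same}).
\item A trimmed estimator attains the minimax rate after a burn-in in which dimension and mixing time are added, not multiplied (Theorem~\ref{thm:known}). The rate is optimal jointly in the dimensions, the coverage of states, the coverage of actions and the confidence level (Theorem~\ref{thm:lowknown}).
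\item For an unknown policy we find the minimax rate and its phase transition up to logarithmic factors (Theorems~\ref{thm:unknown} and~\ref{thm:lowunknown}).
\end{itemize}
Table~\ref{tab} summarizes the rates.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
 & Policy & $\|\hat\bP-\bP\|_\sigma^2$ & Range of $n$\\
\hline
\citet{ni2023} & known & $\tilde O(d^2\tm/n)$ & $n\gtrsim d^4\tm$\\
Theorems \ref{thm:known}, \ref{thm:lowknown} & known & $\Theta(d/n)$ & $n\gtrsim d+\tm$\\
Theorems \ref{thm:unknown}(a), \ref{thm:lowunknown} & unknown & $\tilde\Theta(kd/n)$ & $kd+\tm\lesssim n\lesssim d^2$\\
Theorems \ref{thm:unknown}(b), \ref{thm:lowknown} & unknown & $\Theta(d/n)$ & $n\gtrsim d^2+\tm$\\
\hline
\end{tabular}
\caption{Rates on the class of Section~\ref{sec:lower} with $d_S\asymp d_A\asymp d$, constant coverage and confidence, and $k=\min\{r,l\}$. The tildes and the last column hide logarithmic factors.}
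\label{tab}
\end{table}

\subsection{Related Literature}

The closest work is \citet{ni2023}, and we know of no later improvement of its main theorem. Low-rank Markov chains, which involve a matrix and no policy, are treated by \citet{zhang2020}, \citet{sun2019}, \citet{zhu2022}, \citet{stojanovic2023} and \citet{chai2024}. Low Tucker rank is used to estimate value functions in \citet{sam2022} and \citet{xi2023}.

For the square loss, \citet{ziemann2022} showed that martingale noise confines the mixing time to a burn-in, under a hypercontractivity condition. We follow the same principle. However, a bound on the square loss controls the Frobenius norm and so grows with the rank, whereas our spectral bound does not. Estimation by directional trimming and a minimax fit is due to \citet{lugosi2021} for means, and was developed for moment tensors of independent samples by \citet{oliveira2026}. We use a martingale version of that idea.

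That ignorance of sampling probabilities can be costly goes back to \citet{robins1997}. The cost was quantified for scalar functionals by \citet{ma2022} and \citet{zeng2024}, through polynomial moment matching as in \citet{wu2019}. Our last lower bound embeds such a construction in a low-rank MDP. For matrix completion with independent samples from an unknown distribution, Frobenius bounds appear in \citet{klopp2014}. Algorithm~\ref{alg:tour} adapts the truncated min--max regression of \citet{audibert2011}. Algorithm~\ref{alg:bal} combines three known devices: predictable debiasing weights \citep{deshpande2018}, greedy derandomization of matrix concentration \citep{wigderson2008,zouzias2012}, and the golfing scheme \citep{gross2011}.

\subsection{Markov Decision Process}

The MDP has state space $\cS$, action space $\cA$ and transition kernel $p(\cdot|s,a)$. Rewards play no role here. Under the behavior policy $\bar\pi$ the states form a Markov chain with invariant law $\xi$. We let $\tm$ be any positive integer such that, from every starting state, the law of this chain after $\tm$ steps is within $1/4$ of $\xi$ in total variation. The worst-case mixing time of \citet{ni2023} is one valid choice. After $j\tm$ steps the distance is at most $2^{-j}$ \citep[Section 4.5]{levin2009}. The letters $C,c$ stand for positive absolute constants, and $\delta\in(0,1)$.

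\subsection{Tensor and Tucker Decomposition}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For an order-three tensor, let $\bX(u,v,w)=\langle\bX,u\circ v\circ w\rangle$. A dot marks a free argument, so $\bX(u,v,\cdot)$ is a vector. The spectral norm $\|\bX\|_\sigma$ is the maximum of $\bX(u,v,w)$ over unit vectors. Mode products are given by $(\bX\times_1A)(u,v,w)=\bX(A^\top u,v,w)$, and likewise for the other modes. Multiplying by $A$ increases the spectral and Frobenius norms by a factor of at most $\|A\|$. A tensor has Tucker rank at most $(r,l,m)$ if it equals $\bm C\times_1U_1\times_2U_2\times_3U_3$ with $\bm C\in\R^{r\times l\times m}$.

\section{A Martingale View of the Transition Tensor}

Let $\phi:\cS\to\R^{d_S}$ and $\psi:\cA\to\R^{d_A}$ be known bounded features, and let $\eta$ be a reference distribution on $\cA$. We work in the model of \citet{ni2023}, in the form given by their Lemma~1.

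\begin{assump}\label{as:model}
We have $\int\psi\psi^\top d\eta=I$. There is a tensor $\bP$ of Tucker rank at most $(r,l,m)$ with $\E[\phi(s')|s,a]=\bP(\phi(s),\psi(a),\cdot)$ for all $s,a$.
\end{assump}

\begin{assump}\label{as:data}
We observe one path $s_1,a_1,\dots,s_n,a_n,s_{n+1}$ of $\bar\pi$, with an arbitrary initial law. The matrix $\Sigma=\int\phi\phi^\top d\xi$ is invertible, and $\eta\le\kappa\,\bar\pi(\cdot|s)$ for all $s$.
\end{assump}

Throughout, we put
\[
d=d_S+d_A,\qquad k=\min\{r,l\},\qquad \mathrm{df}=d_S(r+m)+d_Al+rlm .
\]
Let $\cF_t=\sigma(s_1,a_1,\dots,s_t)$ and $\rho_t=\eta(a_t)/\bar\pi(a_t|s_t)\le\kappa$. Define
\[
\bar\bF=\frac1n\sum_{t=1}^n\rho_t\,\phi(s_t)\circ\psi(a_t)\circ\phi(s_{t+1}),\qquad
\hat\Sigma=\frac1n\sum_{t=1}^n\phi(s_t)\phi(s_t)^\top .
\]
The estimator of \citet{ni2023} is $\hat\bF\times_1\hat\Sigma^{-1}$, where $\hat\bF$ is a tensor of Tucker rank at most $(r,l,m)$ closest to $\bar\bF$ in spectral norm. Their analysis uses $K_{\max}=\max\{\sup\|\phi\|^2,\sup\|\psi\|^2\}$ and
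\[
\bar\mu=\Big\|\int\|\phi\|^2\phi\phi^\top d\xi\Big\|,\qquad
\bar\lambda=\sup_{\|u\|=\|v\|=\|w\|=1}\E\big[(u^\top\phi(s))^2(v^\top\psi(a))^2(w^\top\phi(s'))^2\big],
\]
where $(s,a)\sim\xi\times\eta$ and $s'\sim p(\cdot|s,a)$. Their main theorem states that if
\begin{equation}\label{eq:oldn}
\frac{n/\tm}{\log^2(n/\tm)}\ge1024\Big(\|\Sigma^{-1}\|^2\bar\mu+\frac{K_{\max}^2}{\bar\mu}+\frac{\kappa K_{\max}^3}{\bar\lambda}\Big)\Big(\log\frac{2\tm}{\delta}+8d\Big),
\end{equation}
then with probability $1-\delta$ the spectral error is at most
\begin{equation}\label{eq:old}
256\|\Sigma^{-1}\|\sqrt{\frac{\bar\lambda\,(d+\log(2\tm/\delta))\,(\kappa+\bar\mu\|\Sigma^{-1}\|^2)\,\tm\log^2(n/\tm)}{n}} .
\end{equation}
We read \eqref{eq:oldn} as including $n\ge3\tm$, so that its logarithm is at least one.

The proof of \eqref{eq:old} bounds the fluctuations of $\bar\bF$ and $\hat\Sigma$ separately. Each depends on the mixing time, but the parts that do so cancel.

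\begin{lemma}[Martingale identity]\label{lem:mart}
Under Assumptions \ref{as:model}--\ref{as:data},
\[
\E[\rho_t\,\phi(s_t)\circ\psi(a_t)\circ\phi(s_{t+1})\,|\,\cF_t]=\bP\times_1\phi(s_t)\phi(s_t)^\top .
\]
Hence $\bar\bF-\bP\times_1\hat\Sigma$ is an average of martingale differences.
\end{lemma}

\begin{theorem}[A sharper bound under the same hypotheses]\label{thm:same}
Let Assumptions \ref{as:model}--\ref{as:data} and \eqref{eq:oldn} hold. With probability at least $1-\delta$, both $\hat\bP=\hat\bF\times_1\hat\Sigma^{-1}$ and $\hat\bP=\bar\bF\times_1\hat\Sigma^{-1}$ satisfy
\[
\|\hat\bP-\bP\|_\sigma\le24\|\Sigma^{-1}\|\sqrt{\frac{\kappa\bar\lambda\,(8d+\log(2/\delta))}{n}} .
\]
\end{theorem}

Taking a trace gives $\bar\mu\ge(\tr\Sigma)^2/d_S\ge d_S\|\Sigma^{-1}\|^{-2}$. So on every instance the square of \eqref{eq:old} exceeds the square of the new bound by a factor of at least $\tm(1+d_S/\kappa)\log^2(n/\tm)$. The second estimator needs neither the rank nor a tensor approximation, and runs in polynomial time.

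\section{Optimal Estimation with a Known Behavior Policy}

We now remove condition \eqref{eq:oldn} and prove that the resulting rate is optimal.

\subsection{Trimmed Tensor Mean Embedding}

Let $\nu$ be any number such that $\E[\phi(s')\phi(s')^\top|s,a]\preceq\nu I$ for all $s,a$. One can always take $\nu=K_{\max}$, and $\nu$ is much smaller when transitions are spread out. Put
\[
\beta=\nu\|\Sigma^{-1}\|,\qquad K_\phi=\sup_s\phi(s)^\top\Sigma^{-1}\phi(s),\qquad K_\psi=\sup_a\|\psi(a)\|^2,
\]
\[
n_0(\delta)=\big(K_\phi+\tm\,\beta\log(2\beta)\big)\log(2d_S/\delta).
\]
Invariance of $\xi$ gives $\Sigma\preceq\nu I$, so $\beta\ge1$. Also $K_\phi\ge d_S$ and $K_\psi\ge d_A$.

\paragraph{Whitening.} All our algorithms start in the same way. Let $\Gamma$ be the average of $\phi(s_t)\phi(s_t)^\top$ over $t\le\lfloor n/2\rfloor$, and let $\cI=\{\lfloor n/2\rfloor+1,\dots,n\}$. For $t\in\cI$ put
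\[
x_t=\Gamma^{-1/2}\phi(s_t),\qquad y_t=\psi(a_t),\qquad z_t=\phi(s_{t+1}),\qquad S=\frac1{|\cI|}\sum_{t\in\cI}x_tx_t^\top .
\]
If a matrix to be inverted is singular, the algorithm returns zero.

\paragraph{Trimming and fitting.} For a finite real sequence $Z$, let $\Trim_qZ$ be its sum after deleting the $q$ terms of largest absolute value. It is zero if no term remains. Let $\cN_1=\cN(1,1,1)$ and $\cN_2=\cN(2r,2l,2m)$ be the finite nets of low-rank test tensors from Lemma~\ref{lem:net}, and let $D_i=\lceil\log(12|\cN_i|/\delta)\rceil$. Given a sequence $Z(\bT)$ for each test tensor, define
\[
\Fit(Z)\in\argmin_{\text{Tucker-Rank}(\bQ)\le(r,l,m)}\ \max_{i=1,2}\ \max_{\bT\in\cN_i}\ \frac{|\langle\bQ,\bT\rangle-\Trim_{3D_i}Z(\bT)|}{\sqrt{D_i}} .
\]
The minimum exists because the objective is continuous and coercive and the feasible set is closed.

\begin{algorithm}[ht]
\caption{Trimmed Importance Sampling}\label{alg:trim}
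\begin{algorithmic}[1]
\STATE \textbf{Input}: the path, $\bar\pi$, $(r,l,m)$, $\delta$
\STATE For $t\in\cI$ and each test tensor $\bT$, set $Z_t(\bT)=\rho_t\,\bT(x_t,y_t,z_t)/|\cI|$.
\STATE \textbf{Output}: $\hat\bP=\Fit(Z)\times_1(\Gamma^{-1/2}S^{-1})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Estimation with a known policy]\label{thm:known}
Let Assumptions \ref{as:model}--\ref{as:data} hold and $n\ge Cn_0(\delta)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:trim} satisfies
\begin{equation}\label{eq:main}
\begin{aligned}
\|(\hat\bP-\bP)\times_1\Sigma^{1/2}\|_\sigma^2&\le C\kappa\nu\,\frac{d+\log(1/\delta)}{n},\\
\|(\hat\bP-\bP)\times_1\Sigma^{1/2}\|_F^2&\le C\kappa\nu\,\frac{\mathrm{df}+\log(1/\delta)}{n}.
\end{aligned}
\end{equation}
In particular,
\[
\|\hat\bP-\bP\|_\sigma\le C\sqrt{\frac{\kappa\nu\|\Sigma^{-1}\|\,(d_S+d_A+\log(1/\delta))}{n}} .
\]
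\end{theorem}

Theorem~\ref{thm:known} has a far shorter burn-in than Theorem~\ref{thm:same} and a smaller power of $\|\Sigma^{-1}\|$. It uses the supremum $\nu$ where Theorem~\ref{thm:same} uses the average $\bar\lambda$, so neither statement contains the other.

\paragraph{Rank selection.} The spectral bound does not involve the rank. If the rank is unknown, running Algorithm~\ref{alg:trim} with $(r,l,m)=(d_S,d_A,d_S)$ preserves that bound.

\subsection{Minimax Lower Bound}\label{sec:lower}

Let $d_S,d_A$ be multiples of four. Take $\cS=[d_S]$, $\cA=[d_A]$, $\phi(s)=\sqrt{d_S}\,e_s$, $\psi(a)=\sqrt{d_A}\,e_a$ and $\eta$ uniform. Then $\bP_{sas'}=p(s'|s,a)/\sqrt{d_A}$. Fix $\kappa,\gamma\ge2$, an integer $\tau\ge4$ and ranks $r,l,m\ge2$. An instance consists of a kernel, a policy and an initial law. Let $\mathcal C$ be the class of instances with Tucker rank at most $(r,l,m)$, $\tm\le\tau$, and
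\[
p(s'|s,a)\le\frac4{d_S},\qquad \xi(s)\ge\frac1{\gamma d_S},\qquad \bar\pi(a|s)\ge\frac1{\kappa d_A}\qquad\text{for all }s,a,s'.
\]
On this class we may take $\nu=4$, and $\|\Sigma^{-1}\|\le\gamma$, $K_\phi\le\gamma d_S$, $K_\psi=d_A$.

\begin{theorem}[Lower bound with a known policy]\label{thm:lowknown}
Let $\delta\le1/8$, and let $\hat\bP$ be any estimator, possibly depending on $\bar\pi$.

(a) On some instance in $\mathcal C$, with probability at least $\delta$,
\[
\|\hat\bP-\bP\|_\sigma^2\ge c\min\Big\{1,\ \frac{\kappa\gamma\,(d+\log(1/\delta))}{n}\Big\}.
\]

(b) If $n\le\frac{\gamma\tau}{4}\log\frac1{2\delta}$, then on some instance in $\mathcal C$ we have $\|\hat\bP-\bP\|_\sigma\ge1/4$ with probability at least $\delta$.
\end{theorem}

Part (a) matches Theorem~\ref{thm:known} up to an absolute constant. Together, the two parts show that both terms of the burn-in $\gamma(d_S+\tau\log\gamma)\log(d_S/\delta)$ are needed for small error, up to logarithmic factors.

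\subsection{State and Action Embeddings}

Let $\bm e(s,a)=\E[\phi(s')|s,a]$ and $\hat{\bm e}(s,a)=\hat\bP(\phi(s),\psi(a),\cdot)$. For features orthonormal in their kernel space, the diffusion distance of \citet{ni2023} is the Euclidean distance between values of $\bm e$. Their learned distance is the distance between values of $\hat{\bm e}$. Their abstraction problem seeks the best $L^2(\xi\times\eta)$ approximation of $\bm e$ by a function that is constant on each product of a state block and an action block, with the numbers of blocks prescribed. Let $L^*$ be the optimal squared error, and let $\hat{\bm e}_\square$ be a best such approximation of $\hat{\bm e}$.

\begin{corollary}[Embedding and clustering errors]\label{cor}
On the event \eqref{eq:main}, every learned distance is within $C\sqrt{\kappa\nu K_\phi K_\psi(d+\log(1/\delta))/n}$ of the true one, and
\[
\|\hat{\bm e}_\square-\bm e\|_{L^2(\xi\times\eta)}^2\le2L^*+C\kappa\nu\,\frac{\mathrm{df}+\log(1/\delta)}{n}.
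\]
\end{corollary}

Unlike the corresponding bounds of \citet{ni2023}, these involve neither $\tm$ nor a singular value of $\bP$. For $r=l=m$, the dimension factor $dr^2$ in the clustering error becomes $dr+r^3$.

\section{Estimation with an Unknown Behavior Policy}

We now suppose that the estimator sees the path but not $\bar\pi$.

\subsection{Two Estimators without Importance Weights}

The first estimator regresses $w^\top z_t$ on $(x_t,y_t)$ separately for each direction $w$. For a $d_S\times d_A$ matrix $M$, let $f_M(s,a)=\phi(s)^\top\Gamma^{-1/2}M\psi(a)$, and put
\[
\mathcal B=\{M:\ \mathrm{rank}(M)\le k,\ \|M\|_F^2\le2\nu,\ \|f_M\|_\infty^2\le\nu\}.
\]
Let $\mathcal B_0\subset\mathcal B$ be a maximal set whose distinct elements satisfy $\|f_M-f_{M'}\|_\infty>\sqrt{\nu/n}$. Let $\mathcal W$ be a $1/2$-net of the unit ball of $\R^{d_S}$ with $|\mathcal W|\le5^{d_S}$. Let $\chi$ denote clipping to $[-1,1]$.

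\begin{algorithm}[ht]
\caption{Slice-wise Robust Regression}\label{alg:tour}
\begin{algorithmic}[1]
\STATE \textbf{Input}: the path, $(r,l,m)$, $\nu$
\STATE For $w\in\mathcal W$ and $M,M'\in\mathcal B_0$, compute
\[
\Lambda_w(M,M')=\sum_{t\in\cI}\chi\Big(\frac{(w^\top z_t-x_t^\top My_t)^2-(w^\top z_t-x_t^\top M'y_t)^2}{64\nu}\Big).
\]
\STATE Let $\hat M_w$ minimize $\max_{M'\in\mathcal B_0}\Lambda_w(M,M')$ over $M\in\mathcal B_0$.
\STATE Let $\hat\bQ$ minimize $\max_{w\in\mathcal W}\|\bQ(\cdot,\cdot,w)-\hat M_w\|_F$ over Tucker rank at most $(r,l,m)$.
\STATE \textbf{Output}: $\hat\bP=\hat\bQ\times_1\Gamma^{-1/2}$
\end{algorithmic}
\end{algorithm}

The second estimator builds its own weights. The response $z_t$ is also the next covariate, so the weight at time $t$ must not look beyond $(s_t,a_t)$. We choose it greedily to minimize the potential
\[
\Phi_{\theta,b}(R,W)=\tr\exp\Big(\frac{\theta R-\theta^2W}{b}\Big)+\tr\exp\Big(\frac{-\theta R-\theta^2W}{b}\Big).
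\]
The unknown weight $\rho_t$ is always a candidate, so the greedy choice does at least as well. The imbalance left by each stage is then corrected in the next one. Put $X_t=x_t\otimes y_t$ and $K=K_\psi\sup_s\|\Gamma^{-1/2}\phi(s)\|^2$. In Algorithm~\ref{alg:bal}, a tensor is identified with the $d_Sd_A\times d_S$ matrix for which $\bT(x,y,z)=(x\otimes y)^\top\bT z$.

\begin{algorithm}[ht]
\caption{Sequentially Balanced Weights}\label{alg:bal}
\begin{algorithmic}[1]
\STATE \textbf{Input}: the path, $(r,l,m)$, $\kappa$, $\delta$
\STATE Let $J=\lceil\log_2n\rceil$. Take consecutive disjoint intervals $\cI_1,\dots,\cI_J\subset\cI$ of lengths $n_j=\lfloor\frac n4(2^{-j}+1/J)\rfloor$.
\FOR{$j=1,\dots,J$}
\STATE Set $R=W=0$.
\FOR{$t\in\cI_j$ in increasing order}
\STATE Put $\bar Y_t=x_tx_t^\top\otimes I_{d_A}$. Let $\hat\rho_t$ be the smallest minimizer over $\rho\in[0,\kappa]$ of
\[
\Phi_{1/10,\,\kappa K}(R+\rho X_tX_t^\top-\bar Y_t,\ W+\bar Y_t).
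\]
\STATE Add $\hat\rho_tX_tX_t^\top-\bar Y_t$ to $R$, and add $\bar Y_t$ to $W$.
\ENDFOR
\STATE Set $H_j=n_j^{-1}\sum_{t\in\cI_j}\hat\rho_tX_tX_t^\top$.
\ENDFOR
\STATE For each test tensor, put $\bT_1=\bT$, $\bT_{j+1}=(I-H_j)\bT_j$, and $Z_t(\bT)=\hat\rho_tX_t^\top\bT_jz_t/n_j$ for $t\in\cI_j$.
\STATE \textbf{Output}: $\hat\bP=\Fit(Z)\times_1\Gamma^{-1/2}$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantee}

\begin{theorem}[Estimation with an unknown policy]\label{thm:unknown}
Let Assumptions \ref{as:model}--\ref{as:data} hold.

(a) If $n\ge Cn_0(\delta)$, then with probability at least $1-\delta$ the output of Algorithm~\ref{alg:tour} satisfies
\[
\|\hat\bP-\bP\|_\sigma^2\le C\kappa\nu\|\Sigma^{-1}\|\,\frac{kd\log(nK_\psi)+\log(1/\delta)}{n}.
\]

(b) If $n\ge C\big(\kappa K_\phi K_\psi+\tm\,\beta\log(2\beta)\big)\log^2(nd/\delta)$, then with probability at least $1-\delta$ the output of Algorithm~\ref{alg:bal} satisfies the known-policy bounds \eqref{eq:main}.
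\end{theorem}

On $\mathcal C$, part (a) gives the rate $\kappa\gamma kd/n$ and part (b) applies from $n\approx\kappa\gamma d_Sd_A+\gamma\tau$ onward, up to logarithms. Both the factor $k$ and the threshold $\kappa\gamma d_Sd_A$ are necessary.

\begin{theorem}[The price of an unknown policy]\label{thm:lowunknown}
Let $L=\lceil\log_2(4k)\rceil$, and suppose
\[
\kappa\gamma kdL\le n\le\frac{\kappa\gamma d_Sd_A}{128L}.
\]
Let $\hat\bP$ be any estimator that depends only on the path and the parameters of $\mathcal C$. On some instance in $\mathcal C$ with $\tm=1$, with probability at least $1/8$,
\[
\|\hat\bP-\bP\|_\sigma^2\ge c\,\frac{\kappa\gamma k}{nL}\Big(d_S+\frac{d_A}{L^2}\Big).
\]
\end{theorem}

\paragraph{When importance weights are necessary.} Ignoring logarithms, knowing $\bar\pi$ reduces the optimal squared error by a factor $\min\{r,l\}$ for $\kappa\gamma kd+\gamma\tau\lesssim n\lesssim\kappa\gamma d_Sd_A$. For longer paths it is worth at most a constant factor. The third rank $m$ does not affect the spectral rate in either regime.

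\paragraph{Computation.} Algorithms \ref{alg:trim}--\ref{alg:bal} use nets of exponential size. They establish statistical limits, as does the exact spectral norm projection analyzed by \citet{ni2023}. We claim polynomial time only for the second estimator in Theorem~\ref{thm:same}.

\begin{rmk}
Logarithmic gaps remain between Theorems \ref{thm:unknown} and \ref{thm:lowunknown}, both in the rate and in the location of the transition. We do not prove a lower bound for the Frobenius rate in \eqref{eq:main}.
\end{rmk}

\appendix
\section*{Appendix}

\section{A Family of Low-Rank MDPs}\label{app:family}

We use the setting of Section~\ref{sec:lower}. Let $\cS_0$ be the first half of the states. Put $p_0(s)=1/(\gamma d_S)$ on $\cS_0$ and $p_0(s)=(2-1/\gamma)/d_S$ elsewhere. Let $h$ vanish on $\cS_0$ and take each of the values $\pm1$ on half of the other states. For a matrix $g\in[-\frac14,\frac14]^{d_S\times d_A}$, define
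\[
p_g(s'|s,a)=p_0(s')\big(1+g(s,a)h(s')\big),\qquad s_1\sim p_0 .
\]
The transition tensor is $\bP_g=(\bm1\circ\bm1\circ p_0+g\circ(p_0h))/\sqrt{d_A}$, where $p_0h$ is the entrywise product. Its Tucker rank is at most $(\mathrm{rank}(g)+1,\mathrm{rank}(g)+1,2)$.

Under any policy, $\xi$ and every row of the state kernel have the form $p_0(1+uh)$ with $|u|\le1/4$. Hence $\tm=1$ is valid, $\xi\ge1/(\gamma d_S)$ and $p_g\le4/d_S$. So the instance belongs to $\mathcal C$ whenever $\mathrm{rank}(g)\le k-1$ and $\bar\pi\ge1/(\kappa d_A)$. We also record that
\begin{equation}\label{eq:rare}
\|p_0h\|\ge d_S^{-1/2},\qquad \Pr(s_t=s\,|\,s_1,a_1,\dots,s_{t-1},a_{t-1})=\frac1{\gamma d_S}\quad\text{for } s\in\cS_0 .
\end{equation}

\section{Technical Lemmas}

\begin{lemma}[Nets]\label{lem:net}
For each $(r_1,r_2,r_3)$, let $\mathcal T$ be the set of tensors in $\R^{d_S\times d_A\times d_S}$ with at most this Tucker rank and with Frobenius norm at most one. There is a set $\cN=\cN(r_1,r_2,r_3)\subset\mathcal T$ with $\log|\cN|\le3(d_Sr_1+d_Ar_2+d_Sr_3+r_1r_2r_3)$ such that
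\[
\sup_{\bT\in\mathcal T}\langle\bX,\bT\rangle\le2\max_{\bT\in\cN}|\langle\bX,\bT\rangle|\qquad\text{for all }\bX.
\]
\end{lemma}

\begin{lemma}[Trimmed sums]\label{lem:trim}
Let $(\mathcal H_t)$ be a filtration, $\E_t=\E[\,\cdot\,|\mathcal H_t]$, and $Z=(Z_t)$ a finite sequence with $Z_t$ measurable for $\mathcal H_{t+1}$ and $\E_tZ_t^2<\infty$. Fix $V,D>0$, and let $\mathcal V$ be the event $\sum_t\E_tZ_t^2\le V$.

(i) If $|Z_t|\le\sqrt{V/D}$ for all $t$, then $\Pr\big(\mathcal V,\ |\sum_t(Z_t-\E_tZ_t)|>2\sqrt{VD}\big)\le2e^{-D}$.

(ii) If $D$ is an integer, then $\Pr\big(\mathcal V,\ |\Trim_{3D}Z-\sum_t\E_tZ_t|>6\sqrt{VD}\big)\le3e^{-D}$.
\end{lemma}

\begin{lemma}[Matrix potential]\label{lem:pot}
Let $\theta\in(0,1]$, $b>0$ and $\Phi=\Phi_{\theta,b}$. Let $R,W$ be symmetric matrices, and let $Y$ be a random matrix with $0\preceq Y\preceq bI$ and mean $\bar Y$. Then
\[
\E\,\Phi(R+Y-\bar Y,W+\bar Y)\le\Phi(R,W),\qquad \|R\|\le\theta\|W\|+\frac b\theta\log\Phi(R,W).
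\]
\end{lemma}

\begin{lemma}[Averages along the path]\label{lem:avg}
Let $G$ map $\cS$ to $q\times q$ matrices with $0\preceq G\preceq bI$, where $b\ge1$, and suppose $\bar G=\int G\,d\xi\preceq I$. Let $\theta\in(0,1/2]$ and $D\ge1$. For any $N$ consecutive times, with probability at least $1-2qe^{-D}$,
\[
\Big\|\frac1N\sum_tG(s_t)-\bar G\Big\|\le3\theta+\frac{2bD\,\tm\lceil\log_2(b/\theta)\rceil}{\theta N}.
\]
\end{lemma}

\begin{lemma}[Covariance with an additive burn-in]\label{lem:cov}
For any $N\ge Cn_0(\delta)$ consecutive times, with probability at least $1-\delta$,
\[
0.9\,\Sigma\preceq\frac1N\sum_t\phi(s_t)\phi(s_t)^\top\preceq1.1\,\Sigma .
\]
\end{lemma}

\begin{lemma}[Assouad's method in spectral norm]\label{lem:assouad}
Let $E_1,\dots,E_R\subset\cS\times\cA$ be disjoint rectangles of equal size that all have the same rows or all have the same columns. Draw $\omega$ uniformly from $\{\pm1\}^R$. Given $\omega$, draw a matrix $g$ and a policy, and then a path of $p_g$. Let $\bar g_i$ be the average of $g$ on $E_i$, and let $\epsilon>0$. Suppose that $\Pr(\omega_i\bar g_i<\epsilon)\le1/8$ for each $i$. Suppose also that flipping one coordinate of $\omega$ changes the law of the path given $\omega$ by at most $1/4$ in total variation. Then every function $\hat\bP$ of the path satisfies
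\[
\Pr\Big(\|\hat\bP-\bP_g\|_\sigma^2\ge\frac{R|E_1|\epsilon^2}{8d_Sd_A}\Big)\ge\frac17 .
\]
\end{lemma}

\begin{lemma}[Moment matching]\label{lem:cheb}
Let $L\ge1$ be an integer and $\lambda_0=1/(16L^2)$. There is a random pair $(\lambda,\zeta)\in[\lambda_0,\frac12]\times\{\pm1\}$ such that $\E\zeta\ge1/2$, and $\E[\zeta f(\lambda)]=0$ for every polynomial $f$ of degree at most $L$ with $f(0)=0$.
\end{lemma}

\section{Proofs}

\paragraph{Proof of Lemma \ref{lem:mart}}
Conditioning on $a_t$ replaces $\phi(s_{t+1})$ by $\bP(\phi(s_t),\psi(a_t),\cdot)$. The weight $\rho_t$ then turns the law of $a_t$ into $\eta$. Since $\int\psi\psi^\top d\eta=I$, the conditional mean is $\phi(s_t)\circ\bP(\phi(s_t),\cdot,\cdot)=\bP\times_1\phi(s_t)\phi(s_t)^\top$. \qed

\paragraph{Proof of Lemma \ref{lem:net}}
The elements of $\mathcal T$ are exactly the tensors $\bm C\times_1U_1\times_2U_2\times_3U_3$ with $\bm C\in\R^{r_1\times r_2\times r_3}$, $\|\bm C\|_F\le1$ and $\|U_i\|\le1$. By comparison of volumes, the unit ball of a $q$-dimensional normed space contains an $\epsilon$-net of size at most $(1+2/\epsilon)^q$. Take a $1/8$-net in each of the four balls, and let $\cN$ consist of the resulting products. The size bound follows from $\log17<3$. By multilinearity, moving one argument to its net changes $\langle\bX,\bT\rangle$ by at most $1/8$ of the supremum. Four such moves lose at most half of it. \qed

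\paragraph{Proof of Lemma \ref{lem:trim}}
Put $B=\sqrt{V/D}$, so that $V/B^2=D$ and $BD=\sqrt{VD}$.

(i) Since $e^u\le1+u+u^2$ for $|u|\le1$, each of the two variables
\[
\exp\Big(\pm B^{-1}\sum_t(Z_t-\E_tZ_t)-B^{-2}\sum_t\E_tZ_t^2\Big)
\]
has mean at most one. Markov's inequality gives the claim.

(ii) Let $Z_t'=Z_t\bm1\{|Z_t|\le B\}$, $N=\#\{t:|Z_t|>B\}$ and $q_t=\Pr(|Z_t|>B\,|\,\mathcal H_t)$. The variable $\exp(N-(e-1)\sum_tq_t)$ has mean at most one, and $\sum_tq_t\le D$ on $\mathcal V$. Thus $\Pr(\mathcal V,\,N>3D)\le e^{-D}$.

If $N\le3D$, trimming deletes every term exceeding $B$ in absolute value and at most $3D$ others. Hence $|\Trim_{3D}Z-\sum_tZ_t'|\le3BD$. On $\mathcal V$ we also have $\sum_t|\E_t(Z_t-Z_t')|\le V/B=BD$. Applying (i) to $Z'$ contributes a further $2BD$. \qed

\paragraph{Proof of Lemma \ref{lem:pot}}
We follow \citet{tropp2011}. The theorem of \citet{lieb1973} states that $A\mapsto\tr\exp(H+\log A)$ is concave on positive definite matrices for every symmetric $H$. By Jensen's inequality, $\E\tr e^{H+A'}\le\tr\exp(H+\log\E e^{A'})$ for a bounded random symmetric $A'$. For $A'=\pm\theta Y/b$,
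\[
\log\E e^{A'}\preceq\E e^{A'}-I\preceq\E(A'+A'^2)\preceq(\pm\theta+\theta^2)\bar Y/b .
\]
Take $H=(\pm\theta(R-\bar Y)-\theta^2(W+\bar Y))/b$, use monotonicity of the trace exponential, and add the two signs. This proves the first claim. The second follows from $\pm\theta R-\theta^2W\preceq b\log\Phi(R,W)\,I$. \qed

\paragraph{Proof of Lemma \ref{lem:avg}}
Let $\ell=\tm\lceil\log_2(b/\theta)\rceil$. The first $\ell$ times contribute at most $\ell b$ to $\|\sum_t(G(s_t)-\bar G)\|$. For each later time, let $\bar Y_t=\E[G(s_t)|\cF_{t-\ell}]$. After $\ell$ steps the total variation distance from $\xi$ is at most $\theta/b$, so $\|\bar Y_t-\bar G\|\le\theta$ and $\|\bar Y_t\|\le2$.

Split the later times into residue classes modulo $\ell$, of sizes $N_j$. For class $j$, let $\Phi_j=\Phi_{\theta,b}\big(\sum(G(s_t)-\bar Y_t),\sum\bar Y_t\big)$, with sums over that class. Lemma~\ref{lem:pot} gives $\E\Phi_j\le2q$ and
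\[
\Big\|\sum_{t\text{ in class }j}(G(s_t)-\bar G)\Big\|\le3\theta N_j+\frac b\theta\log\Phi_j .
\]
With probability at least $1-2qe^{-D}$, the average of the $\Phi_j$ is at most $e^D$. Concavity of the logarithm then gives $\sum_j\log\Phi_j\le\ell D$. The total is at most $3\theta N+\ell b+\ell bD/\theta\le3\theta N+2\ell bD/\theta$. \qed

\paragraph{Proof of Lemma \ref{lem:cov}}
Let $Y_t=\Sigma^{-1/2}\phi(s_t)\phi(s_t)^\top\Sigma^{-1/2}$ and $G(s)=\E[Y_{t+1}|s_t=s]$. Then $Y_t\preceq K_\phi I$, $G\preceq\beta I$ and $\int G\,d\xi=I$. The first time contributes at most $K_\phi/N\le0.01$ to $\|N^{-1}\sum_t(Y_t-I)\|$. For the other $N-1$ times, write
\[
Y_t-I=\big(G(s_{t-1})-I\big)+\big(Y_t-G(s_{t-1})\big).
\]
Take $\theta=0.01$ and $D=\log(4d_S/\delta)$. By Lemma~\ref{lem:avg} with $b=\beta$, the average of the first terms has norm at most $0.04$, except with probability $\delta/2$. By Lemma~\ref{lem:pot} with $b=K_\phi$, the potential of the second terms has mean at most $2d_S$. It is therefore at most $e^D$, except with probability $\delta/2$. On both events, the average of the second terms has norm at most $1.04\,\theta+K_\phi D/(\theta(N-1))\le0.02$. The three contributions sum to less than $0.1$. \qed

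\paragraph{Proof of Lemma \ref{lem:assouad}}
Let $\hat g=\sqrt{d_A}\,(\hat\bP-\bP_0)(\cdot,\cdot,p_0h)/\|p_0h\|^2$. The same map sends $\bP_g$ to $g$, so \eqref{eq:rare} gives
\begin{equation}\label{eq:gP}
\|\hat g-g\|\le\sqrt{d_Sd_A}\,\|\hat\bP-\bP_g\|_\sigma .
\end{equation}
Let $\hat\omega_i\in\{\pm1\}$ be the sign of the average of $\hat g$ on $E_i$, with zero counted as positive. The total variation hypothesis gives $\Pr(\hat\omega_i\ne\omega_i)\ge3/8$. Let $N$ count the indices with $\hat\omega_i\ne\omega_i$ and $\omega_i\bar g_i\ge\epsilon$. Then $\E N\ge R/4$ and $N\le R$, so $\Pr(N\ge R/8)\ge1/7$.

For each counted index, the average of $\hat g-g$ on $E_i$ has absolute value at least $\epsilon$. Suppose the rectangles share their columns, and let $v$ be the indicator of these columns scaled to unit length. The Cauchy--Schwarz inequality over the rows of each rectangle gives $\|(\hat g-g)v\|^2\ge N|E_1|\epsilon^2$. If they share their rows, transpose. Now apply \eqref{eq:gP}. \qed

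\paragraph{Proof of Lemma \ref{lem:cheb}}
Let $A$ be the affine map with $A(\lambda_0)=1$ and $A(1/2)=-1$. Define $u_0<\dots<u_L$ by $A(u_i)=\cos(i\pi/L)$. Lagrange interpolation gives $f(0)=\sum_ic_if(u_i)$ whenever $\deg f\le L$, where $c_i=\prod_{j\ne i}u_j/(u_j-u_i)$ has sign $(-1)^i$.

Let $T_L$ be the Chebyshev polynomial, so that $T_L(A(u_i))=(-1)^i$. Then $\sum_i|c_i|=T_L(A(0))$. Since $1\le A(0)\le1+8\lambda_0\le\cosh(1/L)$, this sum is at most $\cosh1<2$. Let $(\lambda,\zeta)=(u_i,(-1)^i)$ with probability proportional to $|c_i|$. Then $\E[\zeta f(\lambda)]=f(0)/\sum_i|c_i|$, which gives both claims. \qed

\paragraph{Proof of Theorem \ref{thm:same}}
\textbf{Step 1.} Put $N=n/\tm$, $D=8d+\log(2/\delta)$, $b_1=K_{\max}\|\Sigma^{-1}\|$ and $b_2=K_{\max}^3/\bar\lambda$. The numbers $b_1,b_2,\kappa$ are at least one. By the arithmetic--geometric mean inequality, \eqref{eq:oldn} implies
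\[
N\ge1024(2b_1+\kappa b_2)D\log^2N .
\]
For $b\in\{b_1,b_2\}$ it follows that $N\ge24b$, and so $\lceil\log_2(12b)\rceil\le2\log N$. With $\theta=1/12$ and $n$ time steps, the bound in Lemma~\ref{lem:avg} is thus at most $1/4+48bD\log N/N\le1/2$.

\textbf{Step 2.} Apply that lemma to $\Sigma^{-1/2}\phi\phi^\top\Sigma^{-1/2}$ with $b=b_1$. This gives $\|\hat\Sigma^{-1}\|\le2\|\Sigma^{-1}\|$. Next, for $\bT\in\cN_1$ define
\[
G_{\bT}(s)=\bar\lambda^{-1}\,\E_{a\sim\eta,\ s'\sim p(\cdot|s,a)}\big[\bT(\phi(s),\psi(a),\phi(s'))^2\big].
\]
Since $\bT$ has rank at most one, $G_{\bT}\le b_2$ and $\int G_{\bT}\,d\xi\le1$. The lemma gives $\sum_{t\le n}G_{\bT}(s_t)\le2n$.

Let $Z_t=\rho_t\bT(\phi(s_t),\psi(a_t),\phi(s_{t+1}))$ and $V=2n\kappa\bar\lambda$. Then $\E[Z_t^2|\cF_t]\le\kappa\bar\lambda G_{\bT}(s_t)$. Also $|Z_t|\le\kappa K_{\max}^{3/2}\le\sqrt{V/D}$, because $n\ge\kappa b_2D$. Lemmas \ref{lem:mart}, \ref{lem:trim}(i) and \ref{lem:net} now yield
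\[
\|\bar\bF-\bP\times_1\hat\Sigma\|_\sigma\le4\sqrt{VD}/n\le6\sqrt{\kappa\bar\lambda D/n}.
\]
As $|\cN_1|\le e^{6d}$, the total failure probability is at most $(2d_S+4|\cN_1|)e^{-D}\le\delta$.

\textbf{Step 3.} The tensor $\bP\times_1\hat\Sigma$ has Tucker rank at most $(r,l,m)$. By the definition of $\hat\bF$, we have $\|\hat\bF-\bP\times_1\hat\Sigma\|_\sigma\le2\|\bar\bF-\bP\times_1\hat\Sigma\|_\sigma$. Multiplying the first mode by $\hat\Sigma^{-1}$ proves both claims. \qed

\paragraph{Proof of Theorem \ref{thm:known}}
\textbf{Step 1.} By Lemma~\ref{lem:cov}, with probability at least $1-\delta/2$ the empirical covariances of both halves of the path lie between $0.9\,\Sigma$ and $1.1\,\Sigma$. On this event,
\begin{equation}\label{eq:good}
0.9\,\Sigma\preceq\Gamma\preceq1.1\,\Sigma,\qquad \|S-I\|\le1/4 .
\end{equation}
The matrix $\Gamma$ is $\cF_t$-measurable for every $t\in\cI$. We set $Z_t=0$ when it is singular. Otherwise put $\bTh=\bP\times_1\Gamma^{1/2}$, so that $\E[z_t|\cF_t,a_t]=\bTh(x_t,y_t,\cdot)$.

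\textbf{Step 2.} Let $\bQ^*=\bTh\times_1S$. For a test tensor $\bT$, Lemma~\ref{lem:mart} gives $\sum_{t\in\cI}\E[Z_t(\bT)|\cF_t]=\langle\bQ^*,\bT\rangle$. Using $\rho_t\le\kappa$, the definition of $\nu$ and the orthonormality of $\psi$, we obtain
\[
\sum_{t\in\cI}\E[Z_t(\bT)^2|\cF_t]\le\frac{\kappa\nu}{|\cI|^2}\sum_{t\in\cI}\int\|\bT(x_t,\psi(a),\cdot)\|^2\,\eta(da)
=\frac{\kappa\nu}{|\cI|}\|\bT\times_1S^{1/2}\|_F^2 .
\]
On \eqref{eq:good} this is at most $V=3\kappa\nu/n$. Apply Lemma~\ref{lem:trim}(ii) to every test tensor. Outside a further event of probability at most $\sum_i3|\cN_i|e^{-D_i}\le\delta/2$, the objective defining $\Fit$ is at most $6\sqrt V$ at $\bQ^*$.

\textbf{Step 3.} The tensor $\bQ^*$ is feasible. Hence $\hat\bQ=\Fit(Z)$ satisfies $|\langle\hat\bQ-\bQ^*,\bT\rangle|\le12\sqrt{VD_i}$ for all $\bT\in\cN_i$. The difference $\hat\bQ-\bQ^*$ has Tucker rank at most $(2r,2l,2m)$, so Lemma~\ref{lem:net} gives
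\[
\|\hat\bQ-\bQ^*\|_\sigma\le24\sqrt{VD_1},\qquad\|\hat\bQ-\bQ^*\|_F\le24\sqrt{VD_2}.
\]
Here $D_1\le C(d+\log(1/\delta))$ and $D_2\le C(\mathrm{df}+\log(1/\delta))$. Finally,
\[
(\hat\bP-\bP)\times_1\Sigma^{1/2}=(\hat\bQ-\bQ^*)\times_1(\Sigma^{1/2}\Gamma^{-1/2}S^{-1}),
\]
and the last matrix has norm at most $2$ by \eqref{eq:good}. \qed

\paragraph{Proof of Theorem \ref{thm:lowknown}}
We use two inequalities from \citet[Chapter 2]{tsybakov2009}. Pinsker's inequality is $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The Bretagnolle--Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$.

\textbf{Step 1: the dimension.} Use the family of Appendix~\ref{app:family}. Let $\cA_0$ be the first half of the actions. Fix the policy $\bar\pi(a|s)=1/(\kappa d_A)$ on $\cA_0$ and $(2-1/\kappa)/d_A$ elsewhere. Let $g,g'$ be supported on $\cS_0\times\cA_0$. The divergence between $p_g(\cdot|s,a)$ and $p_{g'}(\cdot|s,a)$ is at most their $\chi^2$ divergence, and so at most $\frac43(g-g')(s,a)^2$. By the chain rule and \eqref{eq:rare}, the two laws of the path satisfy
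\begin{equation}\label{eq:kl}
\mathrm{KL}\le\frac{4n\|g-g'\|_F^2}{3\kappa\gamma d_Sd_A}.
\end{equation}
Let the $E_i$ be the rows of $\cS_0\times\cA_0$ if $d_S\ge d_A$, and its columns otherwise. Put $g=\epsilon\sum_i\omega_i\bm1_{E_i}$ with $\epsilon^2=\min\{1/16,\ \kappa\gamma d/(48n)\}$. This matrix has rank one. Flipping one sign gives $\|g-g'\|_F^2=2\epsilon^2\min\{d_S,d_A\}$, so $\mathrm{KL}\le1/9$ and $\mathrm{TV}\le1/4$. By Lemma~\ref{lem:assouad}, on some instance the squared error is at least $\epsilon^2/32$ with probability at least $1/7$.

\textbf{Step 2: the confidence level.} Keep the policy, and compare $g=0$ with $g'=\epsilon\bm1_{\cS_0\times\cA_0}$, where $\epsilon^2=\min\{1/16,\ \kappa\gamma\log(1/\delta)/n\}$. By \eqref{eq:gP}, $\|\bP_{g'}-\bP_g\|_\sigma\ge\epsilon/2$. By \eqref{eq:kl}, $\mathrm{KL}\le\frac13\log(1/\delta)$. So on one of the two instances the error is at least $\epsilon/4$ with probability at least $\delta^{1/3}/4\ge\delta$. The larger of the bounds in Steps 1 and 2 proves (a).

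\textbf{Step 3: the mixing time.} Let $\alpha=2/\tau\le1/2$. Let $p_1$ equal $2/(\gamma d_S)$ on $\cS_0$ and $(2-2/\gamma)/d_S$ elsewhere. Let $h'$ be a balanced sign vector on $\cS_0$, and define distributions $u_\pm=(2\pm h')/d_S$ on $\cS_0$. Let $u$ be uniform on the other states. Put
\[
p_\pm(\cdot|s,a)=\begin{cases}\alpha p_1+(1-\alpha)u_\pm,& s\in\cS_0,\\ \alpha p_1+(1-\alpha)u,& s\notin\cS_0.\end{cases}
\]
These kernels are bounded by $3/d_S$ and have Tucker rank at most $(2,1,2)$. They restart from $p_1$ with probability $\alpha$ at each step, and $(1-\alpha)^\tau\le1/4$, so $\tm=\tau$ is valid. Their invariant laws give mass $1/\gamma$ to $\cS_0$. These laws equal $\alpha p_1+(1-\alpha)u_\pm/\gamma$ on $\cS_0$ and $p_1$ elsewhere, so they are at least $1/(\gamma d_S)$. With the uniform policy, both instances lie in $\mathcal C$.

The two tensors differ by a rank-one tensor of norm $1-\alpha\ge1/2$. Start outside $\cS_0$. The two laws agree on paths that avoid $\cS_0$, and these paths have probability $(1-\alpha/\gamma)^n\ge e^{-4n/(\gamma\tau)}\ge2\delta$. On each such path the error is at least $1/4$ for one of the two instances. This proves (b). \qed

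\paragraph{Proof of Corollary \ref{cor}}
Let $\bm\Delta=(\hat\bP-\bP)\times_1\Sigma^{1/2}$. Then $(\hat{\bm e}-\bm e)(s,a)=\bm\Delta(\Sigma^{-1/2}\phi(s),\psi(a),\cdot)$. This vector has norm at most $\sqrt{K_\phi K_\psi}\,\|\bm\Delta\|_\sigma$, which gives the first claim. In $L^2(\xi\times\eta)$, the norm of $\hat{\bm e}-\bm e$ equals $\|\bm\Delta\|_F$. Optimality of $\hat{\bm e}_\square$ gives $\|\hat{\bm e}_\square-\hat{\bm e}\|_{L^2}\le\sqrt{L^*}+\|\bm\Delta\|_F$. Hence $\|\hat{\bm e}_\square-\bm e\|_{L^2}^2\le2L^*+8\|\bm\Delta\|_F^2$. \qed

\paragraph{Proof of Theorem \ref{thm:unknown}(a)}
\textbf{Step 1.} As before, \eqref{eq:good} holds with probability at least $1-\delta/2$. Condition on the first half of the path, and suppose $0.9\,\Sigma\preceq\Gamma\preceq1.1\,\Sigma$. Then $K\le2K_\phi K_\psi$. Jensen's inequality gives $\|\bm e(s,a)\|^2\le\nu$, so $\bTh=\bP\times_1\Gamma^{1/2}$ satisfies
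\begin{equation}\label{eq:theta}
\|\bTh\|_F^2\le1.1\,\|\bm e\|_{L^2(\xi\times\eta)}^2\le1.1\,\nu .
\end{equation}
For $\|w\|\le1$, let $M_w=\bTh(\cdot,\cdot,w)$. It has rank at most $k$ and $f_{M_w}=w^\top\bm e$, so $M_w\in\mathcal B$. Choose $M_w^0\in\mathcal B_0$ with $\|f_{M_w^0}-f_{M_w}\|_\infty^2\le\nu/n$.

To bound $|\mathcal B_0|$, write $M\in\mathcal B$ as $UV^\top$, where $U$ and $V$ have $k$ columns, $\|U\|\le1$ and $\|V\|_F\le\sqrt{2\nu}$. Nets for the two factors cover $\mathcal B$ by $(1+8\sqrt{2nK})^{kd}$ Frobenius balls of radius $\frac12\sqrt{\nu/(nK)}$. Since $\|f_M\|_\infty\le\sqrt K\|M\|_F$, each ball contains at most one point of $\mathcal B_0$. As $K_\phi\le n$,
\[
D:=1+\log(2|\mathcal W||\mathcal B_0|/\delta)\le C\big(kd\log(nK_\psi)+\log(1/\delta)\big).
\]

\textbf{Step 2.} Fix $w\in\mathcal W$ and $M\in\mathcal B_0$. Write $f^*=f_{M_w}$, $f^0=f_{M_w^0}$ and $v=f^0-f_M$, all evaluated at $(s_t,a_t)$. The numerator in the $t$-th term of $\Lambda_w(M,M_w^0)$ is $\Delta_t=v\,(2w^\top z_t-f^0-f_M)$. Therefore
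\[
\E[\Delta_t|\cF_t,a_t]=v^2+2v(f^*-f^0)\ge\frac{v^2}2-\frac{2\nu}n,\qquad \E[\Delta_t^2|\cF_t,a_t]\le16\nu v^2 .
\]
The inequality $e^{-\chi(u)}\le1-u+u^2$ holds for all real $u$. It gives
\[
\E\big[e^{-\chi(\Delta_t/(64\nu))}\,\big|\,\cF_t\big]\le\exp\Big(-\frac{\E[v^2|\cF_t]}{256\nu}+\frac1{32n}\Big).
\]
Define the seminorm $\|f\|_{\cI}^2=\sum_{t\in\cI}\int f(s_t,a)^2\,\bar\pi(da|s_t)$. Apply Markov's inequality to the resulting supermartingale and take a union bound. With probability at least $1-\delta/2$,
\[
\Lambda_w(M,M_w^0)\ge\frac{\|f_M-f_{M_w^0}\|_{\cI}^2}{256\nu}-D\qquad\text{for all }w\in\mathcal W,\ M\in\mathcal B_0 .
\]

\textbf{Step 3.} Since $\Lambda_w$ is antisymmetric, $\max_{M'}\Lambda_w(M_w^0,M')\le D$. By the choice of $\hat M_w$, we get $\Lambda_w(\hat M_w,M_w^0)\le D$. Thus $\|f_{\hat M_w}-f_{M_w^0}\|_{\cI}^2\le512\nu D$. Also $\|f_{M_w^0}-f_{M_w}\|_{\cI}^2\le\nu$. On the other hand, $\bar\pi\ge\eta/\kappa$ and \eqref{eq:good} give, for every matrix $M$,
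\[
\|f_M\|_{\cI}^2\ge\frac{|\cI|}{\kappa}\|S^{1/2}M\|_F^2\ge\frac{3n}{8\kappa}\|M\|_F^2 .
\]
Hence $\|\hat M_w-M_w\|_F^2\le C\kappa\nu D/n$ for all $w\in\mathcal W$. Because $\bTh$ is feasible and $\mathcal W$ is a $1/2$-net,
\[
\|\hat\bQ-\bTh\|_\sigma\le2\max_{w\in\mathcal W}\|(\hat\bQ-\bTh)(\cdot,\cdot,w)\|_F\le4\max_{w\in\mathcal W}\|\hat M_w-M_w\|_F .
\]
The claim follows from $\|\Gamma^{-1}\|\le2\|\Sigma^{-1}\|$. \qed

\paragraph{Proof of Theorem \ref{thm:unknown}(b)}
\textbf{Step 1: the stages.} The lengths satisfy $\sum_jn_j\le n/2$ and $n_j\ge\frac n8(2^{-j}+1/J)$. Let $S_j=n_j^{-1}\sum_{t\in\cI_j}x_tx_t^\top$. Apply Lemma~\ref{lem:cov} at level $\delta/(4J+4)$ to the first half of the path and to each stage. With probability at least $1-\delta/4$, we have $0.9\,\Sigma\preceq\Gamma\preceq1.1\,\Sigma$ and $\|S_j-I\|\le1/4$ for all $j$. In particular, $K\le2K_\phi K_\psi$ and \eqref{eq:theta} holds.

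\textbf{Step 2: balance.} The true weights satisfy $0\preceq\rho_tX_tX_t^\top\preceq\kappa KI$ and $\E[\rho_tX_tX_t^\top|\cF_t]=\bar Y_t$. The matrices $R,W$ held just before time $t$ are $\cF_t$-measurable. The potential obtained with $\hat\rho_t$ is at most the one obtained with $\rho_t$. By Lemma~\ref{lem:pot}, the potential within each stage is therefore a supermartingale started at $2d_Sd_A$.

With probability at least $1-\delta/4$, it ends below $8Jd_Sd_A/\delta$ in every stage. At the end of stage $j$ we have $R=n_j(H_j-S_j\otimes I)$ and $W=n_jS_j\otimes I$. The second claim of Lemma~\ref{lem:pot} and the hypothesis on $n$ give
\[
\|H_j-S_j\otimes I\|\le\frac18+\frac{10\kappa K\log(8Jd_Sd_A/\delta)}{n_j}\le\frac14 .
\]
Hence $\|H_j-I\|\le1/2$ for all $j$, and $\|\bT_j\|_F\le2^{1-j}$ for every test tensor.

\textbf{Step 3: bias and variance.} Use the filtration $\mathcal H_t=\sigma(\cF_t,a_t)$. For $t\in\cI_j$, the quantities $\hat\rho_t$, $X_t$ and $\bT_j$ are $\mathcal H_t$-measurable, and $\E_tz_t=\bTh^\top X_t$. The conditional means telescope:
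\[
\sum_t\E_tZ_t(\bT)=\sum_{j=1}^J\langle\bTh,H_j\bT_j\rangle=\langle\bTh,\bT\rangle-\langle\bTh,\bT_{J+1}\rangle .
\]
On the events above, \eqref{eq:theta} bounds the last term by $\sqrt{1.1\nu}/n$ in absolute value. On the same events, $\hat\rho_t\le\kappa$ gives
\[
\sum_t\E_tZ_t(\bT)^2\le\kappa\nu\sum_{j=1}^J\frac{\langle\bT_j,H_j\bT_j\rangle}{n_j}\le\frac{3\kappa\nu}2\sum_{j=1}^J\frac{4^{1-j}\,2^{j+3}}{n}\le\frac{48\kappa\nu}n=:V .
\]
By Lemma~\ref{lem:trim}(ii), outside a further event of probability $\delta/2$, the objective defining $\Fit$ is at most $7\sqrt V$ at the feasible point $\bTh$. As in Step 3 of the proof of Theorem~\ref{thm:known},
\[
\|\Fit(Z)-\bTh\|_\sigma\le28\sqrt{VD_1},\qquad\|\Fit(Z)-\bTh\|_F\le28\sqrt{VD_2}.
\]
Multiplying the first mode by $\Sigma^{1/2}\Gamma^{-1/2}$ proves \eqref{eq:main}. \qed

\paragraph{Proof of Theorem \ref{thm:lowunknown}}
If $k\le128$, the claim follows from Step 1 of the proof of Theorem~\ref{thm:lowknown}. So let $q=k-1\ge128$. Put $\lambda_0=1/(16L^2)$ and $b=\lfloor\kappa\gamma d_Sd_A/(128nL)\rfloor$. The two restrictions on $n$ give $b\ge1$ and $qb\le\lambda_0\min\{d_S,d_A\}$.

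\textbf{Step 1: the prior.} Choose disjoint groups of states $\cS_1,\dots,\cS_{R_1}\subset\cS_0$, each of size $b_1$. Choose disjoint groups of actions $\cA_1,\cA_1',\dots,\cA_{R_2},\cA_{R_2}'$, each of size $b_2$. We use two layouts:
\begin{itemize}
\item $(R_1,b_1,R_2,b_2)=(d_S/2,\,1,\,q,\,b)$, with one sign $\omega_i$ for each state group;
\item $(R_1,b_1,R_2,b_2)=(q,\,b,\,\lfloor\lambda_0d_A\rfloor,\,1)$, with one sign $\omega_j$ for each pair of action groups.
\end{itemize}
Both fit, since $R_1b_1\le d_S/2$ and $R_2b_2\le\lambda_0d_A$. Call $\cS_i\times(\cA_j\cup\cA_j')$ a cell, and let $\omega_{ij}$ be the sign that governs it. In both layouts $b_1b_2=b$, and each sign governs $q$ cells.

For each cell draw an independent copy $(\lambda_{ij},\zeta_{ij})$ of the pair in Lemma~\ref{lem:cheb}, independently of $\omega$. Let $g=\omega_{ij}\zeta_{ij}/4$ on $\cS_i\times\cA_j$, and $g=0$ elsewhere. For $s\in\cS_i$, set
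\[
\bar\pi(a|s)=\frac{\lambda_{ij}}{\lambda_0\kappa d_A}\quad(a\in\cA_j),\qquad
\bar\pi(a|s)=\frac{1-\lambda_{ij}}{\lambda_0\kappa d_A}\quad(a\in\cA_j').
\]
These probabilities sum to $R_2b_2/(\lambda_0\kappa d_A)\le1/2$, whatever the values $\lambda_{ij}$. Spread the remaining mass uniformly over the ungrouped actions, and use the uniform policy at ungrouped states. Then $\bar\pi\ge1/(\kappa d_A)$ and $\mathrm{rank}(g)\le q$. By Appendix~\ref{app:family}, every instance lies in $\mathcal C$ and has $\tm=1$.

\textbf{Step 2: the signs are hidden.} Fix a path. Let $N_{ij}$ and $N_{ij}'$ count its visits to $\cS_i\times\cA_j$ and $\cS_i\times\cA_j'$. The probability of the path is $p_0(s_1)\prod_t\bar\pi(a_t|s_t)p_g(s_{t+1}|s_t,a_t)$. This equals a factor free of $(\omega,\lambda,\zeta)$ times
\[
\prod_{i,j}\lambda_{ij}^{N_{ij}}(1-\lambda_{ij})^{N_{ij}'}\big(A_{ij}+B_{ij}\,\omega_{ij}\zeta_{ij}\big).
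\]
The last bracket is the expansion of $\prod(1+\omega_{ij}\zeta_{ij}h(s_{t+1})/4)$ over the $N_{ij}$ visits, using $(\omega_{ij}\zeta_{ij})^2=1$. The coefficients $A_{ij},B_{ij}$ depend only on the path, and $B_{ij}=0$ when $N_{ij}=0$.

The expectation over $(\lambda,\zeta)$ factors over cells. Suppose $N_{ij}+N_{ij}'\le L$. Then either $B_{ij}=0$, or $N_{ij}\ge1$ and Lemma~\ref{lem:cheb} gives $\E[\zeta_{ij}\lambda_{ij}^{N_{ij}}(1-\lambda_{ij})^{N_{ij}'}]=0$. In both cases the factor of that cell does not depend on $\omega_{ij}$. So flipping one sign leaves unchanged the probability of every path that visits each of the $q$ cells of that sign at most $L$ times.

By \eqref{eq:rare}, under every instance the number of visits to a cell is binomial with parameters $n$ and $\alpha=b/(\lambda_0\kappa\gamma d_Sd_A)$. Since $n\alpha\le L/8$, it exceeds $L$ with probability at most
\[
\binom nL\alpha^L\le(e/8)^L\le2^{-L}\le\frac1{4k}.
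\]
A union bound over the $q$ cells shows that flipping one sign changes the law of the path by at most $1/4$ in total variation.

\textbf{Step 3: the signs matter.} For each sign, let $E$ be the union of the $q$ rectangles $\cS_i\times\cA_j$ that it governs. These sets are disjoint rectangles of size $qb$. They share their columns in the first layout and their rows in the second. The sign times the average of $g$ on $E$ equals $\bar\zeta/4$, where $\bar\zeta$ is a mean of $q$ independent copies of $\zeta$. Since $\E\zeta\ge1/2$, Chebyshev's inequality gives $\Pr(\bar\zeta<1/4)\le16/q\le1/8$.

Lemma~\ref{lem:assouad} therefore applies with $\epsilon=1/16$. On some instance, with probability at least $1/7$,
\[
\|\hat\bP-\bP\|_\sigma^2\ge\frac{Rqb}{2048\,d_Sd_A}\ge c\,\frac{\kappa\gamma kR}{nL},
\]
where $R$ is the number of signs. The first layout has $R=d_S/2$ and the second has $R\ge d_A/(32L^2)$. Choosing the layout with more signs completes the proof. \qed

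\end{document}
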